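\documentclass{amsart}
\usepackage{amssymb,amsmath,fullpage}
\usepackage{enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\vf}{\varphi}
\newcommand{\Hess}{\mathrm{Hess}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bz}{\mathbf{0}}

\begin{document}

\title{Convergence of Confined Stochastic Gradient Descent on Manifolds via Bump Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of the convergence theorem of Xu, Yang and Wu for stochastic gradient descents with confinements on Riemannian manifolds. The original proof compares gradients in different tangent spaces and then analyzes the crossings of an interval by the gradient norm. Both steps disappear when one follows a bump function lying below the squared gradient norm instead of the norm itself. What remains is one supermartingale and one telescoping sum.
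\end{abstract}

\maketitle

\section{Introduction}\label{sec-intro}

This paper concerns stochastic gradient descent for the following problem.

\begin{problem}[The Expected Cost Problem on a Manifold]\label{prob-cost}
Suppose that we are given:
\begin{enumerate}
\item a Riemannian manifold $M$,
\item a probability space $(\Omega,\mu)$ from which independent samples can be drawn,
\item a cost $f:M\times\Omega\to\R$ that is differentiable in its first variable.
\end{enumerate}
Find a stationary point of $F(x)=\int_\Omega f(x,\omega)\,d\mu$.
\end{problem}

Xu, Yang and Wu (2025) cast regularized weighted low-rank approximation in this form. Their main theorem (\cite[Theorem 2.6]{XYW}) applies when $f$ has a confinement, a notion that goes back to Bottou (\cite{Bottou}). It says that, for suitably damped step sizes $\gamma_t$, the iterates $x_t$ stay in an explicit compact set and, almost surely, $F(x_t)$ converges and $\|\nabla F(x_t)\|\to0$. The earlier theorem of Bonnabel (\cite[Theorem 2]{Bonnabel}) does not cover this result, since it requires a $C^3$ cost and deterministic step sizes.

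It is routine to show that $\sum_t\gamma_t\|\nabla F(x_t)\|^2<\infty$. The difficulty is to pass from there to $\|\nabla F(x_t)\|\to0$. The existing approach first proves that the gradient norm changes by $O(\gamma_t)$ in one step. This requires an estimate comparing gradients in two tangent spaces, which is obtained with charts, orthonormal frames and a finite cover (\cite[Lemma A.7]{XYW}). It then rules out repeated crossings of an interval by the gradient norm (\cite[Lemma A.8]{XYW}), following Bertsekas and Tsitsiklis (\cite{BT}). Wu (2026) bases the proof of a version with varying sample spaces on the same argument (\cite[Theorem 2.4]{Wu}).

The shortest route that we know of is that of Li and Orabona (\cite{LO}). It delegates the last step to a lemma on slowly varying sequences (\cite[Proposition 2]{AIS}, \cite[Lemma A.5]{Mairal}), but it still needs the $O(\gamma_t)$ bound. When Yang, Xu and Wu (2025) carried this route over to manifolds, for adaptive step sizes, they needed a stronger comparison estimate and proved it by parallel transport (\cite[Lemmas 2.13--2.15]{YXW}). Other streamlined Euclidean proofs also rest on a Lipschitz bound for the quantity that is to tend to zero (for instance, \cite{Orabona}, \cite{LM}). In $\R^n$, continuity of the gradient on a compact set is known to suffice for this step, by an analysis of excursions (for instance, \cite{DK}).

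\textbf{Overview and main contributions.}
In Section \ref{sec-SGD}, we state the theorem of Xu, Yang and Wu as Theorem \ref{thm-main}. Our contribution is its proof, which never estimates the change of the gradient norm. If $\nabla F(p)\neq0$, there is a smooth bump function $\psi$ with $0\le\psi\le\|\nabla F\|^2$ and $\psi(p)>0$. Because $\psi$ is smooth, it changes by $O(\gamma_t)$ in one step. Hence
\[
\psi(x_t)^2-\psi(x_{t+1})^2\le 2C\gamma_t\|\nabla F(x_t)\|^2
\]
for a constant $C$. Summing this inequality gives $\psi(x_t)\to0$, so $p$ is not a limit point of the iterates. This is Lemma \ref{lemma-bump}, and it replaces both the comparison estimate and the crossing argument.

We have not seen a smooth minorant used for this purpose. The other ingredients are known:
\begin{itemize}
\item Telescoping the square amounts to a two-line proof of the lemma of \cite{AIS, Mairal}. It is a discrete form of a device familiar from Barbalat-type lemmas in control theory (for instance, \cite{Tao}).
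\item The supermartingale in Lemma \ref{lemma-supermartingale} is that of Robbins and Siegmund (\cite{RS}). It replaces the separate expectation, variance and monotonicity arguments of \cite[Lemmas A.5 and A.6]{XYW}.
\item Lemmas \ref{lemma-confined} and \ref{lemma-C1} condense \cite[Lemmas A.1, A.2 and A.4]{XYW}, with the continuity of $\nabla F$ added.
\end{itemize}
Appendix \ref{sec-proofs} contains the whole proof. Apart from calculus and basic measure theory, it quotes only the supermartingale convergence theorem. Appendix \ref{sec-example} is not part of the proof. It shows that an independence hypothesis in \cite{XYW} has to be read in the joint sense in which it is used there (see Remark \ref{rk-independence}).

\section{Confined Stochastic Gradient Descent on Riemannian Manifolds}\label{sec-SGD}

\subsection{Basic Concepts}

The terminology below is that of \cite[Section 2.1]{XYW}. Throughout, $M$ is a finite-dimensional Riemannian manifold and $(\Omega,\mu)$ is a probability space. We omit the base point from inner products and norms on tangent spaces.

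\begin{definition}\label{def-random}
A \emph{random function} is a function $f:M\times\Omega\to\R$ that is measurable in $\omega$ for each $x$. It is \emph{locally bounded} if it is bounded on $S\times\Omega$ for each compact $S\subset M$. It is \emph{differentiable in the $M$-direction} if each $f_\omega:=f(\ast,\omega)$ is differentiable. In that case we write $\nabla_Mf(x,\omega)=\nabla f_\omega(x)$.
\end{definition}

\begin{definition}[{\cite[Definition 4.1.1]{AMS}}]\label{def-retraction}
A \emph{retraction} is a $C^1$ map $R:TM\to M$ whose restrictions $R_x:T_xM\to M$ satisfy $R_x(\bz)=x$ and $dR_x|_{\bz}=\mathrm{id}_{T_xM}$.
\end{definition}

For $f$ differentiable in the $M$-direction, put $f_{x,\omega}=f_\omega\circ R_x$. This is a function on the inner product space $T_xM$, and the Chain Rule gives $\nabla f_{x,\omega}(\bz)=\nabla_Mf(x,\omega)$.

\begin{definition}\label{def-Lipschitz}
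Such an $f$ has \emph{locally $R$-Lipschitz gradient} if each compact $S\subset M$ and each $r>0$ admit a constant $L_{S,r}>0$ with
\begin{equation}\label{eq-Lipschitz}
\|\nabla f_{x,\omega}(\bv)-\nabla f_{x,\omega}(\bz)\|\le L_{S,r}\|\bv\|
\quad\text{for } x\in S,\ \omega\in\Omega \text{ and } \bv\in T_xM \text{ with } \|\bv\|\le r.
\end{equation}
\end{definition}

\begin{definition}\label{def-confinement}
A \emph{confinement} of $f$ with threshold $\rho_0\in\R$ is a differentiable function $\rho:M\to\R$ such that:
\begin{itemize}
\item all sublevel sets $\{x\in M\mid\rho(x)\le\delta\}$ are compact;
\item $\langle\nabla\rho(x),\nabla_Mf(x,\omega)\rangle\ge0$ whenever $\rho(x)\ge\rho_0$ and $\omega\in\Omega$.
\end{itemize}
\end{definition}

\subsection{The Convergence Theorem}

\begin{theorem}[{\cite[Theorem 2.6]{XYW}}]\label{thm-main}
Suppose that:
\begin{enumerate}
\item $R$ is a $C^2$ retraction on $M$.
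\item The random function $f$ is differentiable in the $M$-direction and has locally $R$-Lipschitz gradient, and both $f$ and $\|\nabla_Mf\|$ are locally bounded. Put $F(x)=\int_\Omega f(x,\omega)\,d\mu$.
\item $\rho$ is a $C^2$ confinement of $f$ with threshold $\rho_0$, and $x_0\in M$ is a given point with $\rho(x_0)\le\rho_0$.
\item The samples $\omega_0,\omega_1,\dots$ are independent, each with distribution $\mu$.
\item The numbers $a,b,\Theta,c_0,c_1,\dots$ are positive, $\sum_tc_t=\infty$ and $\sigma:=\sum_tc_t^2<\infty$. Put $c=\max_tc_t$ and $\rho_1=\rho_0+ca+\frac{b^2\sigma}{2}$.
\end{enumerate}
Let the random points $x_t\in M$ and the random numbers $\vf_t>0$ satisfy, for $t\ge0$,
\begin{equation}\label{eq-iteration}
x_{t+1}=R_{x_t}\Big(-\frac{c_t}{\vf_t}\nabla_Mf(x_t,\omega_t)\Big)
\qquad\text{and}\qquad
\vf_t\ge\max\Big\{A_t,B_t,\frac{c_t}{\Theta}\Big\},
\end{equation}
where, with $u_+=\max\{0,u\}$ and the Hessian taken on the vector space $T_{x_t}M$,
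\begin{align*}
A_t&=\frac1a\,\sup_{\omega\in\Omega}\big(-\langle\nabla\rho(x_t),\nabla_Mf(x_t,\omega)\rangle\big)_+,\\
B_t&=\frac1b\,\sup_{\omega\in\Omega,\ |\theta|\le\Theta}
\sqrt{\Big(\Hess(\rho\circ R_{x_t})|_{\theta\nabla_Mf(x_t,\omega)}\big(\nabla_Mf(x_t,\omega),\nabla_Mf(x_t,\omega)\big)\Big)_+}.
\end{align*}
Then:
\begin{itemize}
\item every $x_t$ lies in the compact set $K=\{x\in M\mid\rho(x)\le\rho_1\}$, so $\{x_t\}$ has convergent subsequences.
\end{itemize}
Suppose in addition that:
\begin{enumerate}[(a)]
\item for each $t$, the sample $\omega_t$ is independent of the $\sigma$-algebra $\F_t$ generated by $\omega_0,\dots,\omega_{t-1},\vf_0,\dots,\vf_t$;
\item there are constants $\Phi_{\min},\Phi_{\max}>0$ with $\Phi_{\min}\le\vf_t\le\Phi_{\max}$ for all $t$.
\end{enumerate}
Then, almost surely:
\begin{itemize}
\item $F(x_t)$ has a finite limit;
\item $\|\nabla F(x_t)\|\to0$;
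\item all limit points of $\{x_t\}$ are stationary points of $F$.
\end{itemize}
\end{theorem}

\begin{remark}\label{rk-independence}
In \cite{XYW}, hypothesis (a) is worded as the independence of $\vf_t$ from $\{\omega_\tau\}_{\tau\ge t}$. The proof there takes this to mean that $\vf_t$ is determined by $\omega_0,\dots,\omega_{t-1}$ (see the proof of \cite[Lemma A.6]{XYW}), as it is in every algorithm of that paper. Our (a) includes that case and also allows auxiliary randomness. If one asks only that $\vf_t$ on its own be independent of $\{\omega_\tau\}_{\tau\ge t}$, the statement is false, by Example \ref{ex-independence}.
\end{remark}

\begin{remark}\label{rk-C1}
Our proof uses second derivatives of $R$ only to show that $x_t\in K$. The convergence argument needs only a $C^1$ retraction, whereas the comparison estimates in \cite{XYW, YXW} differentiate $dR$.
\end{remark}

Theorem \ref{thm-main} is proved in Appendix \ref{sec-proofs}.

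\appendix

\section{Proof of the Theorem in Section \ref{sec-SGD}}\label{sec-proofs}

We keep the notation of Theorem \ref{thm-main} and abbreviate
\[
\gamma_t=\frac{c_t}{\vf_t}\in(0,\Theta],\qquad \bg_t=\nabla_Mf(x_t,\omega_t),\qquad\text{so that}\qquad x_{t+1}=R_{x_t}(-\gamma_t\bg_t).
\]
Fix an upper bound $G>0$ for $\|\nabla_Mf\|$ on $K\times\Omega$.

\begin{lemma}\label{lemma-confined}
$x_t\in K$ for all $t\ge0$, whether or not (a) and (b) hold.
\end{lemma}

\begin{proof}
On $[0,\gamma_t]$, the second derivative of $s\mapsto\rho(R_{x_t}(-s\bg_t))$ is at most $b^2B_t^2$. Since $\gamma_tB_t\le c_t$, Taylor's Theorem gives
\[
\rho(x_{t+1})\le\rho(x_t)-\gamma_t\langle\nabla\rho(x_t),\bg_t\rangle+\tfrac12b^2c_t^2 .
\]
The term $-\gamma_t\langle\nabla\rho(x_t),\bg_t\rangle$ is always at most $\gamma_taA_t\le ca$, and it is at most $0$ if $\rho(x_t)\ge\rho_0$. So $m_t:=\max\{\rho(x_t),\rho_0+ca\}$ satisfies $m_{t+1}\le m_t+\frac12b^2c_t^2$. As $m_0=\rho_0+ca$, we get $\rho(x_t)\le m_t\le\rho_1$.
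\end{proof}

\begin{lemma}\label{lemma-C1}
Each $f_\omega$ is $C^1$, and $F$ is $C^1$ with $\nabla F(x)=\int_\Omega\nabla_Mf(x,\omega)\,d\mu$. For compact $S\subset M$ and $r>0$,
\begin{equation}\label{eq-Taylor}
\big|F(R_x(\bv))-F(x)-\langle\nabla F(x),\bv\rangle\big|\le L_{S,r}\|\bv\|^2\quad\text{if } x\in S \text{ and } \|\bv\|\le r.
\end{equation}
\end{lemma}

\begin{proof}
The vector $H(x):=\int_\Omega\nabla_Mf(x,\omega)\,d\mu$ is defined, because the integrand is bounded and, as a limit of difference quotients, measurable. By \eqref{eq-Lipschitz} and the Mean Value Theorem,
\[
\big|f_\omega(R_x(\bv))-f_\omega(x)-\langle\nabla_Mf(x,\omega),\bv\rangle\big|\le L_{S,r}\|\bv\|^2 .
\]
Integration over $\Omega$ gives \eqref{eq-Taylor} with $H$ in place of $\nabla F$. By the Inverse Function Theorem, $R_x$ is a $C^1$ parametrization of a neighborhood of $x$, and its differential at $\bz$ is the identity. So the case $S=\{x\}$ shows that $F$ is differentiable at $x$ with gradient $H(x)$. In the same parametrization, $f_\omega$ becomes $f_{x,\omega}$, whose differential is continuous at $\bz$ by \eqref{eq-Lipschitz}. Thus $\nabla f_\omega$ is continuous at every $x$. Since $\|\nabla_Mf\|$ is locally bounded, $H$ is continuous by dominated convergence.
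\end{proof}

The next lemma contains all the probability in the proof. It uses the fact that a supermartingale bounded below by a constant almost surely has a finite limit (\cite[Theorem 4.2.12]{Durrett}).

\begin{lemma}\label{lemma-supermartingale}
Under (a) and (b), almost surely $\sum_t\gamma_t\|\nabla F(x_t)\|^2<\infty$ and $F(x_t)$ has a finite limit.
\end{lemma}

\begin{proof}
Put $D=L_{K,\Theta G}\,G^2/\Phi_{\min}^2$. By Lemma \ref{lemma-confined} and \eqref{eq-Taylor},
\[
F(x_{t+1})\le F(x_t)-\gamma_t\langle\nabla F(x_t),\bg_t\rangle+Dc_t^2 .
\]
The map $\nabla_Mf$ is continuous in $x$ and measurable in $\omega$, hence jointly measurable. So $x_t$, like $\gamma_t$, is $\F_t$-measurable. By (a) and Lemma \ref{lemma-C1}, $E\big(\gamma_t\langle\nabla F(x_t),\bg_t\rangle\mid\F_t\big)=\gamma_t\|\nabla F(x_t)\|^2$. Therefore the bounded random variables
\[
Y_t=F(x_t)+\sum_{\tau<t}\gamma_\tau\|\nabla F(x_\tau)\|^2+D\sum_{\tau\ge t}c_\tau^2
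\]
form a supermartingale. It is bounded below by $\min_KF$, so it almost surely has a finite limit. Whenever it does, the middle term converges, being non-decreasing and at most $Y_t-\min_KF$. The last term tends to $0$, so $F(x_t)$ converges too.
\end{proof}

The last lemma is deterministic. It concerns a single trajectory and an arbitrary continuous function.

\begin{lemma}\label{lemma-bump}
Let $h:M\to[0,\infty)$ be continuous. On any trajectory with $\sum_t\gamma_t=\infty$ and $\sum_t\gamma_th(x_t)<\infty$, the function $h$ vanishes at all limit points of $\{x_t\}$.
\end{lemma}

\begin{proof}
Let $h(p)>0$. Since $h>h(p)/2$ near $p$, there is a smooth bump function $\psi$ on $M$ with $0\le\psi\le h$ and $\psi(p)>0$. As $\psi\circ R$ is $C^1$, the derivative $\frac{\partial}{\partial s}\psi(R_x(-s\bv))$ is bounded in absolute value by some $C$ on the compact set
\[
\{(x,\bv,s)\in TM\times\R\mid x\in K,\ \|\bv\|\le G,\ 0\le s\le\Theta\}.
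\]
So $y_t:=\psi(x_t)$ satisfies $|y_t-y_{t+1}|\le C\gamma_t$ and $0\le y_t\le h(x_t)$. Hence
\[
y_t^2-y_{t+1}^2\le2y_t(y_t-y_{t+1})\le2C\gamma_th(x_t).
\]
The hypotheses on the two series force $\liminf_th(x_t)=0$, so $y_N\to0$ along some subsequence. Sum the last display over $n\le t<N$ and let $N\to\infty$ along that subsequence. This gives
\[
y_n^2\le2C\sum_{t\ge n}\gamma_th(x_t),
\]
and the right side tends to $0$ as $n\to\infty$. Thus $\psi(x_n)\to0$. Since $\psi(p)>0$, the point $p$ is not a limit point of $\{x_t\}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-main}]
The first conclusion is Lemma \ref{lemma-confined}. Now assume (a) and (b), and put $h=\|\nabla F\|^2$, which is continuous by Lemma \ref{lemma-C1}. We have $\sum_t\gamma_t\ge\sum_tc_t/\Phi_{\max}=\infty$. By Lemma \ref{lemma-supermartingale}, on almost every trajectory $F(x_t)$ has a finite limit and $\sum_t\gamma_th(x_t)<\infty$. On such a trajectory, all limit points are stationary by Lemma \ref{lemma-bump}. Since $K$ is compact, each subsequence of $\{x_t\}$ has a further subsequence converging to one of these points, and $h$ tends to $0$ along it. Therefore $\|\nabla F(x_t)\|\to0$.
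\end{proof}

\section{An Example for Remark \ref{rk-independence}}\label{sec-example}

In the example below, each $\vf_t$ is independent of $\{\omega_\tau\}_{\tau\ge t}$ and all hypotheses of Theorem \ref{thm-main} other than (a) hold. Nevertheless, $\|\nabla F(x_t)\|$ does not converge to $0$ almost surely.

\begin{example}\label{ex-independence}
Take $M=\R$, $R_x(v)=x+v$, the uniform measure on $\Omega=\{-1,1\}$ and $f(x,\omega)=\frac12(x-\omega)^2$. Then $\nabla F(x)=x$, and $\rho(x)=x^2$ is a confinement with threshold $1$. Set
\[
x_0=0,\qquad a=\Theta=1,\qquad b=3,\qquad c_t=\frac1{t+1},\qquad \varepsilon_t=\omega_0\omega_t,\qquad \vf_t=\frac3{2+\varepsilon_t}\in\{1,3\}.
\]
Each $x_{t+1}$ is a convex combination of $x_t$ and $\omega_t$, so $|x_t|\le1$. It follows that $A_t\le\frac12$ and $B_t\le\frac{2\sqrt2}{3}<1$, so \eqref{eq-iteration} and (b) hold. The factor $\vf_0=1$ is constant. For $t\ge1$, the sign $\varepsilon_t$ is uniform given $\{\omega_\tau\}_{\tau\ge t}$, so $\vf_t$ is independent of $\{\omega_\tau\}_{\tau\ge t}$.

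The signs $\varepsilon_1,\varepsilon_2,\dots$ are independent and uniform, and $z_t:=\omega_0x_t$ satisfies
\[
z_1=1,\qquad z_{t+1}=z_t-\frac{(2+\varepsilon_t)(z_t-\varepsilon_t)}{3(t+1)}\quad\text{for } t\ge1.
\]
In particular, $z_t$ is independent of $\varepsilon_t$. Taking expectations, we find
\[
E(z_{t+1})-\frac12=\Big(1-\frac{2}{3(t+1)}\Big)\Big(E(z_t)-\frac12\Big).
\]
Hence $E|\nabla F(x_t)|\ge E(z_t)\ge\frac12$ for all $t\ge1$. Since $|\nabla F(x_t)|\le1$, dominated convergence shows that $\nabla F(x_t)$ cannot tend to $0$ almost surely.
\end{example}

\end{document}
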